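# Lower Bounds for Positive and Monotone Acyclicity Penalties on Sparse Candidate Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Preselecting candidate parents can reduce causal discovery on $d$ genes to a graph with $O(d)$ edges. It is natural to expect that an acyclicity penalty can then be evaluated in linear time. We show that this is impossible for two broad classes of programs without branching.

*Positive* programs combine nonnegative quantities without cancellation, and include the normalized power method. If such a program vanishes exactly on acyclic graphs, it needs $d^2/\mathrm{polylog}\,d$ operations on some candidate graph of bounded degree. *Monotone* programs may apply any nondecreasing real function of two arguments. They need $d^{3/2}/\mathrm{polylog}\,d$ operations even to approximate the spectral radius of a 0/1 matrix with error below $1/2$.

Both bounds hold for random programs that only detect cycles of polylogarithmic length, and both exponents are optimal for that task. They also hold with high probability when the causal graph is an Erdős–Rényi DAG of constant mean degree above one. Below one, linear expected cost suffices.

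## 1. Introduction

Gene regulatory networks have thousands of nodes but few regulators per gene. Differentiable causal discovery (Zheng et al., 2018) learns such networks by gradient descent, with a penalty that discourages cycles. The penalty is evaluated at every training step, so its cost matters.

SDCI (Anonymous Authors, 2023) uses sparsity to lower this cost. Its first stage keeps $e\le dk(k+1)$ candidate edges when each gene has at most $k$ parents. Its second stage penalizes the spectral radius, as in Lee et al. (2019), and the paper assigns this step a cost of $O(e)$ through the power method. Nazaret et al. (2024) develop the same design. However, $O(e)$ is the cost of one matrix-vector product, and $d$ products are needed before the iterates vanish on a long path. We ask whether a better iteration, or a different penalty, can close the gap between $e$ and $de$.

For positive programs, it cannot. When $k=2$, running the power method for $d$ steps is already optimal up to logarithmic factors. Arbitrary monotone operations, such as thresholds, still leave a polynomial gap. The obstruction occurs on the random graphs used to evaluate SDCI, and it does not rely on long cycles.

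The closest earlier result is due to Eppstein (2023). He uses routing networks to prove that non-adaptive relaxation algorithms for shortest paths need $\Omega(de/\log d)$ steps. Those algorithms keep one register per vertex and use one update rule, whereas our programs have arbitrary registers and wiring. Other related bounds concern walks of prescribed length (Jukna & Schnitger, 2016), circuit depth (Karchmer & Wigderson, 1990), or the size and depth of circuits computing Boolean matrices (Bernstein et al., 2026). We know of no published superlinear size bound for acyclicity on sparse graphs in either of our models.

Our proof follows the approximation method (Razborov, 1985; Alon & Boppana, 1987). It borrows spread families (Rossman, 2014; Alweiss et al., 2021) and their extraction by fixing coordinates (Göös et al., 2017; Lovett et al., 2022). The main new step moves the point at which a cycle is cut open, at a cost that is small on average over cycles.

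## 2. Background

**The candidate graph.** Let $G^*$ be the causal DAG on $d$ genes. Under the assumptions of SDCI, the first stage returns the Markov boundaries of $G^*$. We write $H$ for the resulting directed graph and $e$ for its number of edges. It contains both orientations of each edge of $G^*$, and both edges between any two parents of a common child.

**Background on acyclicity penalties.** The second stage works with matrices $A\ge0$ supported on $H$. A penalty $h(A)\ge 0$ is *exact* if it vanishes precisely when $A$ is acyclic. The spectral radius $\rho(A)$ is exact, and $\rho(A)\ge1$ when $A$ is a 0/1 matrix with a cycle.

**Two classes of programs.** A *program* is a fixed sequence of instructions, which may depend on $H$. It starts from the entries of $A$ and nonnegative constants. Each instruction computes a nonnegative number from two earlier ones, $x$ and $y$, which may be the same.

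1. A program is *positive* if each instruction is of one of two types. An *additive* instruction returns a positive number exactly when $x>0$ or $y>0$. A *multiplicative* instruction does so exactly when $x>0$ and $y>0$. The size of a positive result may depend on $A$ in any way.
2. A program is *monotone* if each instruction returns $\varphi(x,y)$ for some function $\varphi$ that is nondecreasing in both arguments. These are the monotone real circuits of Pudlák (1997) and Haken & Cook (1999).

Positive programs allow sums, products, roots, minima, maxima, and division by any strictly positive quantity. Appendix B gives examples. Monotone programs also allow shifts and thresholds, but not normalization.

A *random program* is a distribution over programs, and its size is the largest size in its support. It *detects cycles of length at most $\ell$* if the following hold for every 0/1 matrix $A$ supported on $H$:

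- if $A$ has such a cycle, the output is positive with probability at least $2/3$;
- if $A$ is acyclic, the output is zero with probability at least $2/3$.

## 3. Short Cycles and Long Acyclic Graphs

**Intuition.** We construct a sparse graph that contains many short cycles and also many long acyclic "spirals". A short cycle that has been cut open can appear as one turn of a spiral.

Each instruction will take at least as large a value on the spiral as on the cycle. This requires the cycle to appear far enough from the two ends of the spiral, and to be cut at one of a large set of places. Combining two instructions leaves fewer admissible cuts. We restore them by moving further from the ends. For a positive program, each instruction costs a typical cycle about $1/d$ turns, and the spiral has about $d$ turns.

**The model.** Let $m$ be a large integer, $n=2^m$, $\Omega=\{0,1\}^m$ and $L=8m^2$. Let $\Lambda$ and $K$ be the least powers of two with $\Lambda\ge m^{13}$ and $K\ge m^{48}$. Set
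$$s=2L\Lambda,\qquad q=n/K,\qquad \theta=8\Lambda/q .$$

The digraph $\Gamma_m$ has a *hub* $(j,u)$ for each *layer* $j\in\mathbb Z_L$ and each $u\in\Omega$. *Hop* $j$ joins layer $j$ to layer $j+1$ through $K$ disjoint butterfly networks. Butterfly $i$ has vertices $(j,i,h,y)$ with $0\le h\le m$ and $y\in\Omega$. The edges are:

- $(j,u)\to(j,i,0,u)$ and $(j,i,m,v)\to(j+1,v)$;
- $(j,i,h,y)\to(j,i,h+1,y')$ whenever $y$ and $y'$ agree outside bit $h+1$.

Thus $\Gamma_m$ has $O(m^{51}n)$ edges.

Lemma 1 will fix a *tag* function $\tau:\Omega^2\to[K]$. In hop $j$, the *route* of $(u,v)$ goes from $(j,u)$ to $(j+1,v)$ through butterfly $\tau(u,v)$. At depth $h$ it visits $y=v_1\cdots v_hu_{h+1}\cdots u_m$.

For fixed $(h,y)$, the $n$ pairs $(u,v)$ that visit $y$ at depth $h$ form a *rectangle*. Every pair lies in $m+1$ rectangles, and the sets $\{u\}\times\Omega$ and $\Omega\times\{v\}$ are rectangles. Two routes in one hop share a butterfly vertex exactly when they have the same tag and a common rectangle.

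**Stage 1: Short cycles.** For a word $C\in\Omega^L$, let $P_C$ be the union over $j$ of the route of $(C_j,C_{j+1})$ in hop $j$. This is a directed cycle.

**Stage 2: Long acyclic graphs.** Take *positions* $0,\dots,qL-1$. Position $x$ belongs to layer $x\bmod L$ and to *turn* $\lfloor x/L\rfloor$. The allowed *steps* between positions are
$$x\to x+1\qquad\text{and}\qquad x\to x+1+2^{\,x\bmod m}L .$$
Since $m$ divides $L$, at most two steps enter any position. Since $q\le 2^m$, binary expansion shows that
$$x<y\ \text{ and }\ y-x\equiv m \pmod L\quad\Longrightarrow\quad \text{some path of } m \text{ steps joins } x \text{ to } y. \tag{1}$$

Each position holds $s$ *slots*. For every step $x\to y$, put a *link* from every slot at $x$ to every slot at $y$. Give the slots independent uniform *labels* in $\Omega$. Each link then has a label pair, and hence a route.

An *accident* is one of the following:

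- **(a)** two slots in one layer with the same label;
- **(b)** two links in one hop, with different label pairs, whose routes share a butterfly vertex.

An accident involves at most four slots. A slot is *clean* if it is in no accident of type (a). A link is *clean* if its ends are clean and it is in no accident of type (b).

Let $N$ be the union of the routes of the clean links. Clean slots occupy distinct hubs, and clean links have internally disjoint routes. Hence $N$ is a subdivision of a subgraph of the slot graph, and **$N$ is always acyclic**.

## 4. Theoretical guarantees

Our main result shows that two parents per gene are enough to rule out linear cost in both models.

**Theorem 1.** *There is a constant $\beta$ such that, for all large $d$, some DAG on $d$ genes with in-degree at most 2 and out-degree at most 3 has the following property. Consider any random program that detects cycles of length at most $(\log d)^\beta$ on its candidate graph.*

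1. *If the program is positive, it has at least $d^2/(\log d)^\beta$ multiplicative instructions.*
2. *If the program is monotone, it has at least $d^{3/2}/(\log d)^\beta$ instructions.*

Part 1 applies to every exact penalty evaluated by a positive program, even if additions and normalizations are free. Part 2 applies to every monotone program that approximates $\rho$ with error below $1/2$ on 0/1 matrices, since one threshold turns it into a detector.

The in-degree cannot be lowered. With one parent per gene, $H$ is a bidirected forest, and $\sum_{(u,v)\in H}A_{uv}A_{vu}$ is an exact penalty of linear cost. The next theorem shows that the exponents cannot be raised for this detection task.

**Theorem 2.** *On every candidate graph:*

1. *Some program of size $O(d(d+e))$, both positive and monotone, computes an exact penalty.*
2. *For all large $d$ and every $\ell$, some random monotone program of size $O(\ell\sqrt d\,(d+e))$ detects cycles of length at most $\ell$.*

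## 5. Results

SDCI is evaluated on Erdős–Rényi DAGs. In this model, each pair of genes is joined independently with probability $p$, and edges follow a fixed ordering. The cost of acyclicity has a threshold.

**Theorem 3.** *Fix $c>0$, and let $G^*$ be an Erdős–Rényi DAG.*

1. *If $c<1$ and $p=c/d$, some program that is both positive and monotone computes an exact penalty on $H$, and its expected size is $O(d)$.*
2. *If $c>1$ and $p\ge c/d$, both conclusions of Theorem 1 hold for $H$ with probability tending to one, with $\beta$ depending only on $c$.*

When $p=c/d$, the expectation of $e$ is $O(d)$ on both sides of the threshold. So $e\le d\log d$ with high probability, and for $c>1$ Theorem 2 matches both lower bounds up to logarithmic factors. The number of candidate edges therefore does not determine the cost of the penalty.

## 6. Discussion

On bounded-degree candidate graphs, an exact positive penalty can cost nearly $d^2$ operations per evaluation. A near-linear method must leave that class or give up exactness. Branching is one way out, since topological sorting decides acyclicity in time $O(d+e)$. Our bounds also do not cover cancellation, or data structures maintained across training steps.

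The bounds are asymptotic. Our proof gives $\beta$ in the hundreds, so it yields no numerical estimate at the size of a genome. Two questions remain open here: whether part 1 of Theorem 1 grows to $de/\mathrm{polylog}\,d$ at every density, and whether long cycles force quadratic size for monotone programs.

## A. Proofs of theorems

Throughout, $m$ is sufficiently large. We use $s=O(m^{15})$, and the inequality $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$ for $Y\ge0$. We also use the following form of the union bound (Erdős & Tetali, 1990).

**Disjointness bound.** Suppose each event in a family is determined by a specified subset of some independent variables, and the probabilities of the events sum to at most $1/2$. Then the probability that some $r$ events with pairwise disjoint subsets all occur is at most $2^{-r}$.

### A.1. Accidents are rare

Call $\tau$ *balanced* if each tag occurs at most $2n/K$ times in each rectangle. Set $M=65m^6$. Call a labeling *regular* if, for every position, at most $M$ accidents involve a slot at that position.

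**Lemma 1.** *For some balanced $\tau$, the labeling is regular with probability $1-o(1)$.*

*Proof.* Choose the tags independently and uniformly. By Chernoff's bound, $\tau$ is balanced with probability $1-o(1)$. We first show that the labels have three properties with probability $1-o(1)$.

(i) *Each label occurs fewer than $2m$ times in each layer.* The expected count is $qs/n\le1/2$. Apply the disjointness bound with $r=2m$, then a union bound over the $Ln$ choices.

(ii) *Each rectangle contains the label pairs of at most $8ms$ links of each hop.* A hop has at most $2qs^2$ links, so the expected count is at most $2s^2/K\le1/2$. Except with probability $n^{-2}$, no $2m$ of these links are slot-disjoint. Then fewer than $4m$ slots cover them all, and each slot lies on at most $2s$ links of the hop. Take a union bound over $L(m+1)n$ choices.

(iii) *Each position meets at most $4m^2$ accidents of type (a).* Reveal its slots last, one at a time. The probability that $2m$ of them repeat an earlier label of the layer is at most $(s^2/K)^{2m}\le n^{-2}$. Take a union bound over positions and use (i).

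Now fix such labels, a position $x$, and one of its two hops. Form a graph whose vertices are the label pairs occurring in this hop. Join two distinct pairs if they share a rectangle and one of them belongs to a link with an end at $x$. By (ii), there are at most $2s^2(m+1)8ms\le K/2$ edges.

Call an edge *tied* if its ends have the same tag. A given forest with $2m$ edges is entirely tied with probability $K^{-2m}$. So, except with probability $n^{-2}$, no such forest is tied, and then there are at most $\binom{2m}{2}\le2m^2$ tied edges. By (i), each tied edge accounts for at most $(2m)^4$ accidents.

A union bound now gives at most $4m^2+2\cdot32m^6\le M$ accidents at every position, with probability $1-o(1)$. Averaging over $\tau$ finishes the proof. ∎

Fix this $\tau$. From now on, only the labels are random.

A *thread* is a directed path of slots. It is clean if all its slots and links are clean. A *probe* consists of one or two threads, with at most one slot per layer in total, together with a set of admissible labelings of its slots. It *fires* if its labels are admissible.

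**Lemma 2.** *Given its own labels, a probe is unclean with probability at most $1/(4\Lambda)$. Moreover, suppose the firing probabilities of a family of probes sum to at most $2\Lambda$. Then, with probability at least $1-2^{-m^4}$, either the labeling is not regular or no $\Lambda/8$ slot-disjoint probes are all firing and unclean.*

*Proof.* Condition on the labels of a probe $\pi$. We sum the probabilities of the possible accidents that would make it unclean. Those of type (a) contribute at most $Lqs/n=Ls/K$.

For type (b), fix a link of $\pi$. Another link in the same hop has all its unshared ends outside $\pi$. By balance, the links sharing no end contribute at most
$$2qs^2\cdot\frac{(m+1)\,2n/K}{n^2}\le \frac sK .$$
At most $4s$ links share one end. Each has the same tag with probability at most $2/K$, again by balance. The total over $\pi$ is at most $10Ls/K\le1/(4\Lambda)$.

For each probe $\pi$ and each such possible accident $\alpha$, consider the event that $\pi$ fires and $\alpha$ occurs. It is determined by the slots of $\pi$ and $\alpha$. These events have total probability at most $1/2$.

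Suppose the labeling is regular and $\Lambda/8$ disjoint probes $\pi_i$ fire and are unclean. Choose a responsible accident $\alpha_i$ for each, and let $S_i$ be the set of slots of $\pi_i$ and $\alpha_i$. If $S_j$ meets $S_i$ and $j\ne i$, then $\alpha_j$ meets $S_i$ or $\pi_j$ meets $\alpha_i$. An accident meets at most four of the probes, so there are at most $4(L+4)M+4=O(m^8)$ such indices $j$.

Since $\Lambda\ge m^{13}$, at least $m^4$ of the sets $S_i$ are pairwise disjoint. The disjointness bound applies. ∎

A *cut* is one of the $8m$ layers $0,m,\dots,L-m$. Let $z$ be a cut and $z\le x<y\le z+L$. For $0\le i\le q-2$, the *$[x,y)$-row of turn $i$* is the thread of first slots at positions $iL+x,\dots,iL+y-1$. It lies in $[iL,(i+2)L)$, and $[x,y)$-rows of different turns are disjoint. A thread *spells* the word formed by its labels, indexed by layer.

**Lemma 3.** *In each case below, the probability that the labeling is regular and the conclusion fails is at most $2^{1-m^4}$.*

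**(a)** *Fix $\mathcal N\subseteq\Omega^{[x,y)}$ of density $\mu>0$, and fix $\Lambda\lceil1/\mu\rceil$ consecutive turns. Then some $[x,y)$-row of these turns is clean and spells a member of $\mathcal N$.*

**(b)** *Let $z<z'<z+L$, $\mathcal A=\Omega^{[z,z')}$ and $\mathcal B=\Omega^{[z',z+L)}$. Fix $F_1\subseteq\mathcal A\times\mathcal B$ of density $\theta^2$. Suppose each $a\in\mathcal A$ occurs in at most $\theta|\mathcal B|$ members, and each $b\in\mathcal B$ in at most $\theta|\mathcal A|$ members. Then some member of $F_1$ is spelled by a clean $[z,z')$-row of a turn in $[q/4,3q/8)$ together with a clean $[z',z+L)$-row of a turn in $[q/2,5q/8)$.*

*Proof.* In (a), split the turns into $\Lambda$ equal groups and treat each row as a probe. Each group contains a firing probe with probability at least $1-(1-\mu)^{1/\mu}\ge1/4$.

In (b), split each range into $\Lambda$ groups of $1/\theta$ turns, and match the groups of the two ranges. A probe is a pair of rows from matched groups. The number $Y$ of firing probes in one matched group has mean 1. In $\mathbb EY^2$, two probes share both rows, only the first, only the second, or neither. By the bounds on occurrences, each of these four cases contributes at most 1. Hence $\Pr(Y>0)\ge1/4$.

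In both cases the groups are independent. By Hoeffding's inequality, at least $\Lambda/8$ groups contain a firing probe, except with probability $\exp(-\Lambda/32)$. The firing probabilities sum to at most $2\Lambda$, so Lemma 2 supplies a clean one. ∎

### A.2. Moving a cut

The next lemma joins two separate pieces of a word into one thread, after changing some labels.

**Lemma 4.** *Fix a cut $z$ and a family $F\subseteq\Omega^L$ with a linear order $\preceq$. There are $F_0\subseteq F$ with $|F_0|\le n^{L-2}$, and a set $Z(C)$ of at least $6m$ cuts for each $C\in F\setminus F_0$, with the following property. Outside an event of probability at most $2^{-m^4}$, every regular labeling satisfies this implication.*

*Let $C\in F\setminus F_0$ and $z'\in Z(C)\setminus\{z\}$, where $z'$ is read in $(z,z+L)$. Suppose clean threads $T_1$ on layers $[z,z')$ and $T_2$ on layers $[z',z+L)$ together spell $C$, and $T_1$ ends before $T_2$ starts. Then some $C'\preceq C$ in $F$ is spelled by a clean thread that starts in layer $z$ and lies between the start of $T_1$ and the end of $T_2$.*

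*Proof.* Start with $R=F$, and repeat the following while $|R|>n^{L-2}$. Write $R_{J,y}$ for the members of $R$ that equal $y$ on $J\subseteq\mathbb Z_L$. Choose an inclusion-maximal $J$ for which some $y$ satisfies
$$|R_{J,y}|\ge(2/n)^{|J|}|R| .$$
Since $|R_{J,y}|\le n^{L-|J|}$, we have $|J|\le2m$.

Let $C$ be the last member of $R_{J,y}$. Associate with $C$ the set $J$ and the uniform distribution $\nu$ on $R_{J,y}$, viewed on the coordinates outside $J$. By maximality, its marginals satisfy
$$\nu_I(u)\le(2/n)^{|I|}\quad\text{for all } I\subseteq\mathbb Z_L\setminus J \text{ and } u\in\Omega^I. \tag{2}$$
Let $Z(C)$ consist of the cuts $z'$ for which $[z',z'+m)$ avoids $J$. There are at least $6m$ of them. Remove $C$ from $R$. The words remaining at the end form $F_0$.

Fix $C\in F\setminus F_0$ and one position in each layer outside its set $J$. Split the slots at each of these positions into $\Lambda$ groups of size $2L$. *Trial $i$ succeeds* if we can choose one slot from each $i$-th group so that the labels form a word in the support of $\nu$.

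For one trial, let $Y$ be the average of $n^{L-|J|}\nu(\text{chosen labels})$ over all choices of slots. Then $\mathbb EY=1$. For two choices that coincide exactly on $I$, the expected product of their terms is
$$n^{|I|}\sum_u\nu_I(u)^2\le2^{|I|},$$
by (2). Two uniform choices coincide in each layer independently with probability $1/(2L)$. Therefore $\mathbb EY^2\le(1+1/(2L))^L<2$, and each trial succeeds with probability at least $1/2$.

At least $\Lambda/4$ trials succeed, except with probability $\exp(-\Lambda/8)$. There are at most $n^{2L}=2^{16m^3}$ choices of $C$ and of positions. Outside an event of probability $2^{-m^4}$, the bound holds for all of them.

Now take $T_1$ and $T_2$. By (1), a path of $m$ steps joins the last position of $T_1$ to the $m$-th position of $T_2$. Inserting it gives a path of $L$ positions that agrees with $T_1$ and $T_2$ on $J$.

Keep their slots on $J$, and fill the other layers from a successful trial. The resulting thread spells a member of $R_{J,y}$, hence a word $C'\preceq C$. Its slots on $J$ are clean. So are its links with both ends on $J$, because these belong to $T_1$ or $T_2$.

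The thread can therefore be unclean only if an accident involves one of its slots outside $J$. Different trials use different slots, so at most $4LM<\Lambda/4$ trials are affected. One of the threads is clean. ∎

Let $W(w)$ be the set of positions in $[wL,(q-w)L)$. Say that $C$ is *shown at cut $z$ with margin $w$* if it is spelled by a clean thread of $L$ slots that starts in layer $z$ and lies in $W(w)$. This condition becomes stronger as $w$ grows, and is impossible for $w\ge q/2$.

The following lemma is the main step. It trades one cut for three quarters of all cuts.

**Lemma 5.** *Fix a cut $z$, a linearly ordered family $F\subseteq\Omega^L$, and a nondecreasing function $w:F\to[0,q/4]$. There are sets $Z(C)$ of at least $6m$ cuts and numbers $\delta(C)\ge0$, for $C\in F$, such that*
$$n^{-L}\sum_{C\in F}\delta(C)\le m^{31}/q .$$
*Outside an event of probability at most $n^{-5}$, every regular labeling has the following property. If $C\in F$ is shown at a cut in $Z(C)$ with margin $w(C)+\delta(C)$, then some $C'\preceq C$ in $F$ is shown at $z$ with margin $w(C')$.*

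*Proof.* Apply Lemma 4. For $C\in F_0$, take all cuts and set $\delta(C)=q$, which makes the claim vacuous. This contributes at most $qn^{-2}\le1/q$ to the normalized sum. For the other words, keep $Z(C)$.

The cut $z$ itself needs no argument. We treat each $z'\ne z$ separately, and let $\delta(C)$ be the largest value assigned to $C$. Put
$$F'=\{C\in F\setminus F_0: z'\in Z(C)\}\subseteq\mathcal A\times\mathcal B,$$
with $\mathcal A,\mathcal B$ as in Lemma 3. By Lemma 4 and the monotonicity of $w$, it suffices to find a word $C''\preceq C$ in $F'$ whose two parts are spelled by clean threads in $W(w(C''))$, with the $\mathcal A$-part ending before the $\mathcal B$-part starts.

Scan $F'$ in order and build a family $F_1$. Call $a\in\mathcal A$ *saturated* once it occurs in $\theta|\mathcal B|$ members of $F_1$. Call $b\in\mathcal B$ saturated once it occurs in $\theta|\mathcal A|$ members. Add each scanned word unless one of its parts is saturated. Stop early if $|F_1|$ reaches $\theta^2n^L$. All these thresholds are integers. At most $\theta|\mathcal A|$ first parts and $\theta|\mathcal B|$ second parts become saturated.

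Each $C=(a,b)\in F'$ falls into one of four cases.

1. *$C\in F_1$.* Assign $\delta=q$. These words contribute at most $q\theta^2=8\Lambda\theta$.

2. *$C$ was not scanned.* Assign $\delta=0$. The family $F_1$ is full and all its members precede $C$. Lemma 3(b) gives the two required threads, inside $W(q/4)$.

3. *$C$ was rejected and $a$ is saturated.* Suppose $C$ is the $r$-th member of $F'$ with first part $a$. Let $\mathcal N$ consist of the second parts of the first $r$ such members. Assign $\delta=D+4$, where $D=\Lambda\lceil|\mathcal B|/r\rceil$.

   If $C$ is shown at $z'$ with margin $w(C)+\delta$, then a clean thread in $W(w(C)+\delta)$ spells $a$. Let it end in turn $i$. The $[z',z+L)$-rows of turns $i+1,\dots,i+D$ come after it and lie in $W(w(C))$. By Lemma 3(a), one of them is clean and spells some $b'\in\mathcal N$. Take $C''=(a,b')$, and note that $W(w(C))\subseteq W(w(C''))$.

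4. *$C$ was rejected and only $b$ is saturated.* Exchange the roles of the two parts. If the thread spelling $b$ starts in turn $i$, use the $[z,z')$-rows of turns $i-1-D,\dots,i-2$.

For one saturated $a$, the values assigned in case 3 sum to at most
$$\sum_{r\le|\mathcal B|}\frac{6\Lambda|\mathcal B|}{r}\le6\Lambda mL\,|\mathcal B| .$$
Thus cases 3 and 4 together contribute at most $12\Lambda mL\theta=O(m^{29})/q$ to the normalized sum. Summing over the $8m$ cuts proves the bound on $\delta$.

We use Lemma 3 at most once for each cut, word and turn, and once more for each cut in case 2. This is at most $2^{9m^3}$ applications. Together with Lemma 4, their failure probabilities sum to less than $n^{-5}$. ∎

### A.3. From cuts to circuits

We identify a subgraph of $\Gamma_m$ with its vector of edge indicators, and call instructions *gates*.

**Lemma 6.** *Let $\Phi$ be either*

1. *a Boolean circuit of binary AND and OR gates, with at most $q^2/m^{33}$ AND gates; or*
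2. *a monotone program with at most $q^{3/2}/m^{33}$ gates.*

*Then, for uniform $C\in\Omega^L$,*
$$\Pr[\Phi(N)>0]\ge\Pr[\Phi(P_C)>0]-0.3 .$$

*Proof.* Process the gates in order. Each word $C$ has a margin $w(C)$, which starts at zero and only increases. Call $C$ *live* while $w(C)\le q/4$.

For each processed gate $f$ and live word $C$, we maintain a set $Z_f(C)$ of at least $6m$ cuts. For every regular labeling outside the exceptional events used so far, we require
$$C\text{ is shown at a cut in }Z_f(C)\text{ with margin }w(C)\quad\Longrightarrow\quad f(N)\ge f(P_C). \tag{3}$$
Increasing a margin preserves (3). The sets and margins will not depend on the labels.

*Inputs and OR gates.* For a constant, take all cuts. For an input edge in hop $j$, take all cuts other than $j+1$. A thread showing $C$ at such a cut has a clean link in hop $j$, so $N$ contains the same route there as $P_C$. For an OR gate, inherit the set of an input that is largest on $P_C$. No margin changes.

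*Other gates.* Let $f=\varphi(f_1,f_2)$. For each live $C$, choose a cut $z(C)\in Z_{f_1}(C)\cap Z_{f_2}(C)$. One exists because $6m+6m>8m$. Since $\varphi$ is nondecreasing, (3) holds for $f$ at this one cut. Let $F_z$ be the set of live words with $z(C)=z$. We now restore $6m$ cuts.

*Case 1: an AND gate.* Words with $f(P_C)=0$ receive all cuts. Order the other words of $F_z$ by margin and apply Lemma 5. Take its sets as $Z_f(C)$, and add $\delta(C)$ to the margins.

If $C$ is shown at a new cut with its new margin, then some $C'\in F_z$ with $f(P_{C'})=1$ is shown at $z$ with its old margin. So $f(N)=1$. Over all $z$, the mean margin grows by at most $8m^{32}/q$.

*Case 2: a real gate.* Order $F_z$ by decreasing value of $f(P_C)$. Let $T$ consist of its first $\theta n^L$ words, or all of them if there are fewer.

If $T\ne F_z$, apply Lemma 3(a) to $T$ and the $[z,z+L)$-rows of turns in $[q/2,5q/8)$. Some member of $T$ is shown at $z$ with margin $q/4$. Hence $f(N)\ge f(P_C)$ for every $C\in F_z\setminus T$. These words receive all cuts at no cost.

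Let $\Delta$ be a power of two in $[\sqrt q/2,\sqrt q]$. Round the margins in $T$ up to multiples of $\Delta$. They remain at most $q/4$, and they split $T$ into at most $\sqrt q$ classes of equal margin. Apply Lemma 5 to each class, in the order of decreasing value, and update the sets and margins as before.

A word $C'\preceq C$ has $f(P_{C'})\ge f(P_C)$, so (3) is restored. The mean margin grows by at most
$$8m\left(\theta\Delta+\sqrt q\,\frac{m^{31}}q\right)\le\frac{9m^{32}}{\sqrt q}.$$

*The output.* In both cases the final mean margin is at most $9q/m$. By Markov's inequality, all but a fraction $36/m$ of the words are live. We have used $O(mq^2)$ exceptional events, each of probability at most $n^{-5}$.

Choose a uniform cut $z$, independently of the labels. Let $C$ be the word spelled by the $[z,z+L)$-row of turn $q/2$. Then $C$ is uniform and independent of $z$. The row lies in $W(q/4)$, and by Lemma 2 it is clean with probability $1-o(1)$.

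With probability at least $3/4-o(1)$, the word $C$ is live and $z\in Z_\Phi(C)$. By (3) and Lemma 1, $\Phi(N)\ge\Phi(P_C)$ with probability at least $3/4-o(1)\ge0.7$. The claim follows. ∎

### A.4. Proofs of Theorems 1 and 3

Replace each vertex of $\Gamma_m$ by a directed path with one vertex for each incident edge. Attach the incoming edges first and the outgoing edges last. The resulting digraph $\Gamma'_m$ has total degree at most 3, and $O(m^{51}n)$ vertices and edges. A subgraph of $\Gamma_m$ has a cycle exactly when its image in $\Gamma'_m$, together with all the new paths, has one.

Suppose the skeleton of $G^*$ contains a subdivision of the undirected graph underlying $\Gamma'_m$. Since $H$ contains both orientations of every skeleton edge, it contains a directed subdivision of $\Gamma'_m$.

Map a subgraph $X$ of $\Gamma_m$ to a 0/1 matrix $A(X)$ as follows. Along a subdivided edge of $\Gamma_m$, use its indicator in $X$. Along the subdivided new paths, use 1. Elsewhere, use 0. Then $A(N)$ is acyclic and $A(P_C)$ contains a cycle.

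This cycle visits a given gene only if $P_C$ visits one particular vertex of $\Gamma_m$, which has probability at most $1/n$. Its expected length is therefore at most $d/n$, and its length is at most $100d/n$ with probability at least $0.99$.

A random program detecting cycles of length at most $100d/n$ must thus be positive on $A(P_C)$ with probability at least $0.66$. It is positive on $A(N)$ with probability at most $1/3$. Since $0.66-0.3>1/3$, some program in its support violates the conclusion of Lemma 6.

A monotone program remains monotone after the substitution $X\mapsto A(X)$, so it has more than $q^{3/2}/m^{33}$ instructions. For a positive program, record only whether each value is positive. This gives a Boolean circuit with one AND gate per multiplicative instruction, so there are more than $q^2/m^{33}$ of those.

Both conclusions of Theorem 1 therefore hold whenever we can embed $\Gamma'_m$ with $n\ge d/(\log d)^{O(1)}$.

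*Proof of Theorem 1.* Subdivide each edge of $\Gamma'_m$ once, and direct both halves toward the midpoint. This is a DAG with in-degree at most 2 and out-degree at most 3. Take the largest $m$ for which it has at most $d$ vertices, and add isolated genes. Then $n=\Omega(d/\log^{51}d)$. ∎

*Proof of Theorem 3.* For part 2, we use the following result of Krivelevich (2017, Section 4), which builds on Kleinberg & Rubinfeld (1996). For each $c>1$ there is $\kappa>0$ such that, with probability tending to one, $G(d,c/d)$ contains as a minor every graph with at most $d/\log^\kappa d$ vertices and edges.

The same holds for larger $p$, by monotonicity. A minor of maximum degree at most 3 is contained as a subdivision (Diestel, 2017, Section 1.7). So we can embed $\Gamma'_m$ with $n=\Omega(d/\log^{\kappa+51}d)$.

For part 1, $H$ has the same components as the skeleton of $G^*$. Apply Theorem 2(1) to each component and add the outputs. A component with $r$ genes costs $O(r^3)$. The expected total is $O(d\,\mathbb ER^2)$, where $R$ is the size of the component of a fixed gene. The variable $R$ is dominated by the total size of a branching process with $\mathrm{Binomial}(d,c/d)$ offspring. For $c<1$, its second moment is bounded independently of $d$. ∎

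## B. Acyclicity penalty

**Examples of positive programs.** The power step $v\leftarrow Av/\|Av\|$, with the convention $0/0=0$, is positive. The starting vector may be any strictly positive warm start, because its values only act as positive multipliers.

Truncated series $\sum_{j=1}^d a_j\operatorname{Tr}A^j$ with $a_j>0$ are positive when evaluated by ordinary matrix products.

The penalty $-\log\det(I-A)$ of Bello et al. (2022) is positive when evaluated by Gaussian elimination. Eliminating gene $k$ adds $-\log(1-A_{kk})$ to the output and performs the update
$$A_{ij}\leftarrow A_{ij}+\frac{A_{ik}A_{kj}}{1-A_{kk}}$$
on the remaining genes. Scaling a 0/1 input by $1/(2d)$ first keeps all pivots strictly positive.

*Proof of Theorem 2.* For part 1, take $h(A)=\mathbf 1^\top A^d\mathbf 1$. It is positive exactly when $A$ has a walk with $d$ edges, that is, when $A$ has a cycle. It is computed by $d$ sparse matrix-vector products.

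For part 2, we propagate random ranks, an idea used for reachability by Cohen (1997). Draw a uniform bijection $\pi$ from the genes to $[d]$, and start with $\alpha(v)=1$ for every gene. One round computes
$$y_0(v)=\pi(v)\alpha(v),\qquad y_{i+1}(v)=\max_{(u,v)\in H}A_{uv}\,y_i(u)\quad(0\le i<\ell),$$
where an empty maximum is zero. It then replaces $\alpha(v)$ by the indicator of $\max_{1\le i\le\ell}y_i(v)\ge\pi(v)$. All these operations are nondecreasing. Output $\max_v\alpha(v)$ after $r=\lceil3\sqrt d\rceil$ rounds. The size is $O(\ell\sqrt d\,(d+e))$.

If $v$ lies on a cycle of length at most $\ell$, it receives its own rank in every round, and the output is 1.

If $A$ is acyclic, fix a topological order. A positive output requires $r$ distinct genes whose ranks decrease along this order. The probability of this event is at most
$$\binom dr\frac1{r!}\le\left(\frac{\exp(2)\,d}{r^2}\right)^r\le\left(\frac{\exp(2)}9\right)^{r}=o(1).$$
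∎
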